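\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{design}{Design Condition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\title{Primary frequency regulation with on-off loads and imperfect measurements: a two-thirds law for the worst-case optimality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-off loads can take part in primary frequency control without limit cycles, and at nearly optimal cost, when the aggregate demand is known exactly. We determine how much optimality is lost when it is not. The setting is a linearized network with droop control, in which the load controllers measure frequency and know an interval that contains the aggregate demand. Let $\D$ be the total droop and damping, $\bar d$ the load size, $\delta\ge0$ a bound on the bias of the frequency sensors, and $r=2\delta+\bar d/\D$. Let $U$ be the smaller of the demand uncertainty and the total capacity of the loads. Suppose that the loads have equal size, that no controller commands more than two thirds of them, and that $U/(\D r)$ is large. We prove that, for worst-case load costs, the smallest optimality gap that can be guaranteed over all steady states is of order $\D^{1/3}r^{4/3}U^{2/3}$. The lower bound allows controllers with arbitrary memory. It is attained, up to a universal factor and without communication between loads, by hysteretic loads whose thresholds are deliberately moved away from their costs. These loads stop switching from every initial condition if they act in turn, or if they act continuously and their hysteresis exceeds an explicit width. With equal loads and one load per controller, we also determine the best gap for every given list of costs, asymptotically within a factor of six.
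\end{abstract}

\section{Introduction}

\textbf{Motivation and literature review:} Load side frequency control rests on the use of frequency as a price. If loads vary continuously, have strictly convex costs and measure frequency exactly, then local control laws steer the network to an optimal allocation \cite{zhao}. On-off loads do not fit this picture. Fixed thresholds cause chattering, and hysteresis may cause limit cycles. In secondary control these difficulties can be avoided by returning the loads to their nominal states \cite{kasis2}, or by computing their states with a coordinating controller \cite{kasis3}.

For primary control, Kasis, Monshizadeh and Lestas \cite{kasis} obtained both convergence and near optimality by supplying the aggregate demand to every load. Every equilibrium of their scheme has a cost within $\bar d^{\,2}/(2\D)$ of the optimum, where $\bar d$ is the largest load and $\D$ the total droop and damping. This guarantee needs the demand of the whole grid to be known to about the size of one load. The authors point out a trade-off between measurement uncertainty and optimality \cite[Remark 9]{kasis}, but do not quantify it. Measurement errors have been analyzed for particular continuous controllers, such as leaky and distributed integrators \cite{weitenberg}, \cite{flamme}. We are not aware of an earlier bound on this trade-off that applies to all control schemes.

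\textbf{Contribution:} We work with the linearized model of \cite{kasis}. The buses are divided into areas. Each area has one controller, which measures the frequencies in its area with a bias of at most $\delta$ and knows an interval of length $\Delta$ that contains the aggregate demand. With $Q$ the total capacity of the loads, the relevant quantities are
\begin{equation}\label{eq:r}
r=2\delta+\frac{\bar d}{\D},\qquad U=\min\{\Delta,Q\},\qquad \nu=\frac{U}{\D r}.
\end{equation}
Here $r$ is the resolution of frequency as a signal, and $\nu$ is the uncertainty measured in the corresponding unit of power. The results are as follows.
\begin{itemize}
\item[1.] Let the loads have equal size, and let no area contain more than two thirds of them. For suitable costs and a suitable demand interval, every scheme that can come to rest for each demand has a steady state whose optimality gap is at least $(\nu^{2/3}/36-1)\D r^2$, in the supremum sense (Theorem \ref{thm:lower}). The bound remains in force when $\delta=0$.
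\item[2.] For arbitrary sizes and costs, hysteretic loads with explicit thresholds guarantee a gap of at most $\frac14(\nu^{1/3}+3)^2\D r^2$, and switch finitely often from every initial condition, when they act in turn on a common clock. If the loads are small compared with the sensor bias, they may act continuously, with no clock, at the price of a factor of four (Theorems \ref{thm:stab} and \ref{thm:upper}).
\item[3.] For equal loads and at most one load per area, an explicit index of the merit order determines the best gap for each list of costs, asymptotically within a factor of six (Theorem \ref{thm:inst}). This also shows that the value of $r$ in \eqref{eq:r} is exact.
\end{itemize}
For comparison, in units of $\D r^2$, the scheme of \cite{kasis} can lose an amount of order $\nu^2$ when it is given an inexact demand. Hysteresis centered at the true costs can lose an amount of order $\nu$.

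Several of our tools are known. The exchange of areas between two solutions is the crossing argument from the theory of allocation mechanisms \cite{mount}, \cite{hurwicz}, \cite{nisan}, called the fooling set method in communication complexity \cite{kushilevitz}. The Lyapunov function in Theorem \ref{thm:stab}(a) combines a Popov term with an energy of the derivatives, in the tradition of absolute stability criteria for hysteresis \cite{yakubovich}, \cite{barabanov}. Theorem \ref{thm:stab}(b) uses the finite improvement property of potential games \cite{monderer}. The continuous relaxation, the merit order and the width $\bar d/\D$ come from \cite{kasis}.

\textbf{Paper structure:} Section \ref{sec:model} gives the model. Section \ref{sec:lower} defines control schemes and states the lower bound. Section \ref{sec:design} presents the matching design, Section \ref{sec:inst} treats given costs, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

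\subsection{Notation}
We write $a_+=\max\{a,0\}$. A symbol without its subscript is the vector of all components. The superscripts $-$ and $+$ denote values just before and just after a switch, and $o(1)$ is a term that vanishes as $t\to\infty$.

\section{Network model}\label{sec:model}

\subsection{Generation and demand dynamics}

The network is a connected graph $(N,E)$ with an arbitrary orientation. There are $n$ on-off loads. Load $k$ is attached to bus $j(k)$, and has size $d_k>0$ and state $\sigma_k\in\{0,1\}$. A bus may carry any number of loads. We put $\bar d=\max_kd_k$ and $Q=\sum_kd_k$. The dynamics are
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\eta_{ij}&=\omega_i-\omega_j,\qquad p_{ij}=B_{ij}\eta_{ij},\qquad (i,j)\in E,\\
M_j\dot\omega_j&=-p^L_j+p^M_j-A_j\omega_j-\sum_{k:j(k)=j}d_k\sigma_k-\sum_{i:(j,i)\in E}p_{ji}+\sum_{i:(i,j)\in E}p_{ij},\qquad j\in N,\label{eq:swing}\\
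\tau_j\dot p^M_j&=-p^M_j-\alpha_j\omega_j,\qquad j\in N.\label{eq:gov}
\end{align}
\end{subequations}
The states are the angle differences $\eta$, the frequency deviations $\omega$ and the mechanical powers $p^M$. The susceptances $B_{ij}$, inertias $M_j$, damping coefficients $A_j$, time constants $\tau_j$ and droop gains $\alpha_j$ are positive. The demand $p^L$ is constant. We set
\[
\D=\sum_{j\in N}(\alpha_j+A_j),\qquad P=-\sum_{j\in N}p^L_j ,
\]
and call $P$ the imbalance. It is the power command $p^c$ of \cite{kasis}.

For constant $\sigma$, every solution of \eqref{eq:sys} converges to an equilibrium. This is \cite[Theorem 1]{kasis} with the switching loads removed. The convergence is exponential because the system is linear. Summing \eqref{eq:swing} shows that all frequencies tend to
\begin{equation}\label{eq:wstar}
\omega^*(P,\sigma)=(P-d^T\sigma)/\D .
\end{equation}

\subsection{Optimal supply and hybrid load control problem}

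Load $k$ costs $\gamma_kd_k$ when it is on, and we number the loads so that $0<\gamma_1\le\dots\le\gamma_n$. As in \cite[Theorem 5]{kasis}, generation costs $(p^M_j)^2/(2\alpha_j)$, and the uncontrollable demand $d^u_j=A_j\omega_j$ costs $(d^u_j)^2/(2A_j)$. The cost at an equilibrium is therefore
\[
J(P,\sigma)=\frac{\D}{2}\,\omega^*(P,\sigma)^2+\sum_k\gamma_kd_k\sigma_k .
\]
The optimal value of the H-OSLC problem of \cite{kasis} is $J^*(P)=\min_{\sigma\in\{0,1\}^n}J(P,\sigma)$. We call $J(P,\sigma)-J^*(P)$ the optimality gap.

To describe the continuous relaxation, let $Q_k=d_1+\dots+d_k$, $Q_0=0$ and
\[
I_k=[\D\gamma_k+Q_{k-1},\ \D\gamma_k+Q_k].
\]
These intervals are ordered and have disjoint interiors. Let $x_k(P)$ be the fraction of $I_k$ that lies to the left of $P$, and define
\[
\lambda(P)=\omega^*(P,x(P)),\qquad \Phi(P)=J(P,x(P)).
\]
The continuous function $\lambda$ equals $\gamma_k$ on $I_k$ and has slope $1/\D$ elsewhere. Direct differentiation gives $\Phi'=\lambda$, so $\lambda$ is the marginal cost.

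\begin{lemma}\label{lem:relax}
For all $P$ and $\sigma$,
\[
J(P,\sigma)\ge\Phi(P)+\frac\D2\big(\omega^*(P,\sigma)-\lambda(P)\big)^2,\qquad J^*(P)\le\Phi(P)+\frac{\bar d^{\,2}}{8\D}.
\]
\end{lemma}

\section{Control with imperfect measurements}\label{sec:lower}

\subsection{Control schemes and their solutions}

All controllers know a closed interval $I$ that contains $P$. Its length is $\Delta\in[0,\infty]$. The setting of \cite{kasis} is $\Delta=0$, and $I=\mathbb R$ means that no demand measurement is available.

The sensor at bus $j$ reads $y_j=\omega_j+e_j$. An error $e$ is \emph{admissible} if each $e_j$ is continuous on $[0,\infty)$, is continuously differentiable for large $t$, and satisfies
\begin{equation}\label{eq:err}
\dot e_j(t)\to0,\qquad e_j(t)\to b_j\quad\text{for some }b_j\in[-\delta,\delta].
\end{equation}
Thus an error is an unknown bias plus an arbitrary transient.

The buses are partitioned into areas. We write $y_a$ for the readings in area $a$ and $\sigma_a$ for the states of its loads. A controller is described only through the signals that it can produce.

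\begin{definition}\label{def:scheme}
A \emph{scheme} assigns to each area $a$ a set $\mathcal B_a$ of pairs of signals $(y_a(\cdot),\sigma_a(\cdot))$ on $[0,\infty)$. A \emph{solution} is a trajectory of \eqref{eq:sys} from any initial state, with finitely many switches on bounded time intervals and an admissible error, such that $(y_a,\sigma_a)\in\mathcal B_a$ for all $a$. It \emph{settles at} $\sigma^*$ if $\sigma(t)=\sigma^*$ for all large $t$.
\end{definition}

The sets $\mathcal B_a$ may depend on $I$ and on all network and load parameters, but not otherwise on $p^L$. The definition allows unlimited memory, a common clock and unlimited communication within an area. It does not allow measurements of line flows or of $p^L$.

\begin{definition}\label{def:opt}
A scheme is \emph{$\epsilon$-optimal} if the following hold for every $p^L$ with $P\in I$.
\begin{itemize}
\item[(i)] Some solution with $e=0$ settles.
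\item[(ii)] If a solution settles at $\sigma^*$, then $J(P,\sigma^*)\le J^*(P)+\epsilon$.
\end{itemize}
The infimum of such $\epsilon$ over all schemes is denoted by $\epsilon^*$.
\end{definition}

Requirement (i) is weak on purpose, since this strengthens the lower bounds. In our designs every solution settles.

\begin{remark}\label{rem:eq}
Guarantees stated in terms of equilibria are included. Suppose that a closed loop has an equilibrium for every $p^L$ with $P\in I$, and that all its equilibria under constant biases of size at most $\delta$ have a gap of at most $\epsilon$. For $\delta=0$ this is the kind of guarantee given in \cite[Proposition 4 and Theorem 5]{kasis}. Let $\mathcal B_a$ consist of the constant pairs at which controller $a$ can rest. The resulting scheme is $\epsilon$-optimal. For such closed loops our lower bounds therefore hold without any transient sensor error.
\end{remark}

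\subsection{A lower bound for all schemes}

\begin{theorem}\label{thm:lower}
Let all loads have size $\bar d$, let no area contain more than $2n/3$ loads, and let $I\supseteq[0,U]$. Then there are costs $\gamma_k>0$ for which
\[
\epsilon^*\ge\Big(\frac{\nu^{2/3}}{36}-1\Big)\D r^2 .
\]
\end{theorem}

The condition on $I$ only fixes its position. It holds for $I=[0,\Delta]$ and for $I=\mathbb R$. The theorem links optimality to persistent switching: if a scheme satisfies (ii) with a smaller $\epsilon$, then there is a demand for which no error-free solution ever stops switching.

The exponent can be understood as follows, in units where $\D=r=1$ and with constants ignored. A gap of $\epsilon$ lets the frequency differ from the marginal cost by $\sqrt\epsilon$. If the costs are spread over a range $\sqrt\epsilon$, only $\sqrt\epsilon$ distinguishable steady frequencies are available. One of them must serve a range of imbalances of length $\nu/\sqrt\epsilon$, over which the marginal cost changes by one unit. Two areas can then rest at opposite ends of that range, which costs $\nu/\sqrt\epsilon$. Hence $\epsilon^{3/2}$ is at least of order $\nu$.

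\section{Hysteretic loads with spread thresholds}\label{sec:design}

In this section the sizes and costs are arbitrary, and the loads do not communicate.

\subsection{Controller design}

Load $k$ is \emph{active} if $I_k$ meets $I$. Any other load is held on if $I_k$ lies to the left of $I$, and off otherwise. If no load is active, this is already optimal, so we assume that the capacity $Q_{\rm act}$ of the active loads is positive. Note that $Q_{\rm act}\le U+2\bar d$. An active load follows the rule
\begin{equation}\label{eq:hyst}
\sigma_k^+=\begin{cases}1,& y_{j(k)}\ge\theta_k+h/2,\\ 0,& y_{j(k)}\le\theta_k-h/2,\\ \sigma_k^-,&\text{otherwise,}\end{cases}
\end{equation}
with center $\theta_k$ and width $h>0$. We put $\rho=h+2\delta$.

In the \emph{continuous mode} the rule is applied at all times, which is ordinary hysteresis. In the \emph{slotted mode} load $k$ applies it only at the times $(in+k)T$, $i=0,1,2,\dots$, where $T>0$.

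\begin{design}\label{des}
For each active load $k$, let $\pi_kQ_{\rm act}$ be the capacity of the active loads that precede it, plus $d_k/2$. The centers are
\[
\theta_k=\gamma_k+W\Big(\pi_k-\frac12\Big),\qquad W=\Big(\frac{\rho^2Q_{\rm act}}{2\D}\Big)^{1/3}.
\]
\end{design}

These centers are strictly increasing in $k$. The added term distorts the price seen by each load, but it limits the capacity that is undecided at any one frequency. The value of $W$ balances the two effects.

\subsection{Stability analysis}

Let $\mu=\min_{j\in N}A_j/M_j$.

\begin{theorem}\label{thm:stab}
Consider \eqref{eq:sys} and \eqref{eq:hyst} in either of the following cases.
\begin{itemize}
\item[(a)] The mode is continuous, active loads at the same bus have distinct centers, and $h>d_k/(\mu M_{j(k)})$ for all $k$.
\item[(b)] The mode is slotted, $h>\bar d/\D$ and $T\ge T_0$, where $T_0$ depends only on the network parameters, $\bar d$ and $h$.
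\end{itemize}
Then, for every $p^L$, every initial condition and every admissible error, the solution exists on $[0,\infty)$, switches finitely many times and converges to an equilibrium of \eqref{eq:sys}.
\end{theorem}

Both chattering and limit cycles are thus excluded. Neither condition on $h$ depends on the number of loads or on the susceptances. Since $\mu M_j\le A_j<\D$, the inequality $h>\bar d/\D$ holds in case (a) as well. In case (b), $h$ may be arbitrarily close to the width that ensures existence of equilibria in \cite[Theorem 2]{kasis}, and so $\rho$ may be arbitrarily close to $r$.

\subsection{Optimality analysis}

\begin{proposition}\label{prop:gap}
Let the centers of the active loads be nondecreasing in $k$, with $|\theta_k-\gamma_k|\le w$. For $\omega\in\mathbb R$, let $F(\omega)$ be the set of active loads with $|\theta_k-\omega|\le\rho/2$, and suppose that
\[
\min_{a\in\mathbb R}\sum_{k\in F(\omega)}d_k|\gamma_k-a|\le S\qquad\text{for all }\omega .
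\]
Then, in either mode, every solution with $P\in I$ that settles has a gap of at most $\frac\D2(w+\rho/2)^2+S$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let Design Condition \ref{des} and either case of Theorem \ref{thm:stab} hold. Then every solution with $P\in I$ settles, with a gap of at most
\begin{equation}\label{eq:upper}
\frac38\,\D\rho^2\left[\Big(\frac{U}{2\D\rho}\Big)^{1/3}+\frac73\right]^2 .
\end{equation}
\end{theorem}

We have $\sqrt{3/8}\,2^{-1/3}<1/2$ and $\sqrt{3/8}\cdot7/3<3/2$. Using the slotted mode with $\rho$ close to $r$, we obtain the two-thirds law.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:lower},
\begin{equation}\label{eq:law}
\frac{\nu^{2/3}}{36}-1\ \le\ \sup_{\gamma}\frac{\epsilon^*}{\D r^2}\ \le\ \frac{(\nu^{1/3}+3)^2}{4}.
\end{equation}
The upper bound holds without these assumptions.
\end{corollary}

\begin{remark}
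The slotted mode is slow, since one round takes a time $nT$. Its role is to show that \eqref{eq:law} is attained on every network. The continuous mode responds immediately. If $d_k\le\mu M_{j(k)}\delta$ for all $k$, it can be used with $h=2\delta$. Then $\rho\le2r$, and \eqref{eq:upper} is at most four times the upper bound in \eqref{eq:law}.
\end{remark}

\begin{remark}
Two simpler designs have worse exponents. Suppose that all loads have the same $\gamma_k$, and that \cite[Design Condition 2]{kasis} is run with a command $P+\Delta/2$, where both $P$ and the command lie in $\bigcup_kI_k$. An excess capacity of at least $\Delta/2-\bar d$ is then held on. By Lemma \ref{lem:relax}, the gap is of order $\Delta^2/\D$ when $\Delta\gg\bar d$.

Suppose instead that $\theta_k=\gamma_k$, with one load per bus and two classes of equal capacity whose unit costs differ by $\rho/2$. Under suitable biases, the expensive class can rest on and the cheap class off, at a frequency midway between their costs. The gap is then at least $\rho Q_{\rm act}/4$.
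\end{remark}

\begin{remark}
The loss is caused by the separation of the controllers. A single controller for all loads could use the slotted rule with $\theta_k=\gamma_k$ and keep the loads in merit order, by switching only the first load that is off or the last that is on. The proofs of Theorem \ref{thm:stab}(b) and Proposition \ref{prop:gap} then give a gap of at most $\D\rho^2/8$ for every $\nu$. By \eqref{eq:law}, two controllers that each command half of the loads already lose as much, in order of magnitude, as $n$ separate ones.
\end{remark}

\section{The optimality gap for given costs}\label{sec:inst}

Corollary \ref{cor} concerns worst-case costs. For given costs, the answer depends on how many nearly affine pieces the function $\Phi$ has within a narrow range of marginal costs. For $P\le P'$ define
\begin{equation}\label{eq:kappa}
\kappa(P,P')=\Phi(P)+\Phi(P')-2\Phi\Big(\frac{P+P'}2\Big)=\min_{a\in\mathbb R}\int_P^{P'}|\lambda(p)-a|\,dp .
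\end{equation}
The two expressions agree because $\lambda=\Phi'$ is nondecreasing, so that the minimum is attained at $a=\lambda((P+P')/2)$. The second expression shows that $\kappa$ does not decrease when the interval is enlarged.

\begin{definition}\label{def:K}
The \emph{crowding index} $K$ is the supremum of the numbers $g>0$ for which there are $m\ge1$ and points $P_0<\dots<P_m$ in $I$ such that
\begin{equation}\label{eq:K}
\kappa(P_{i-1},P_i)\ge g^2\D r^2\quad(1\le i\le m),\qquad m-\frac{\lambda(P_m)-\lambda(P_0)}{r}\ge2g .
\end{equation}
If there is no such $g$, then $K=0$.
\end{definition}

The first condition says that it is costly to confuse two of the points $P_i$. The second says that their marginal costs are too close together for each to have a frequency band of width $r$.

\begin{theorem}\label{thm:inst}
Let all loads have size $\bar d$, and let every area contain at most one load. Then, for all costs and every interval $I$,
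\[
\frac12(K-2)_+^2\ \le\ \frac{\epsilon^*}{\D r^2}\ \le\ 3(K+1)^2 .
\]
The upper bound holds for all sizes and areas. It is achieved by \eqref{eq:hyst} in the slotted mode, with every solution settling.
\end{theorem}

\begin{remark}
Under the assumptions of Theorem \ref{thm:inst}, the value $r=2\delta+\bar d/\D$ is a sharp threshold. Let $I=\mathbb R$, and let the loads form $m+1$ classes whose unit costs are spaced by $s$. If $s>r$, take the slotted mode with $\theta_k=\gamma_k$ and $r<\rho<s$. Proposition \ref{prop:gap} applies with $w=S=0$, so $\epsilon^*\le\D r^2/8$ for every $m$. If $s<r$, take $P_i$ at the middle of the range in which class $i$ is marginal. For large enough classes this gives $K\ge m(1-s/r)/2$. The gap of every scheme then grows at least quadratically in $m$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have quantified the trade-off between measurement uncertainty and optimality raised in \cite{kasis}. For equal loads shared among controllers that measure only frequency, none commanding more than two thirds of them, the worst-case steady-state gap is of order $\D^{1/3}r^{4/3}U^{2/3}$ once $U/(\D r)$ is large. Hysteresis with spread thresholds attains this order and stops switching under the conditions of Theorem \ref{thm:stab}. Memory, clocks and communication within areas cannot improve the order.

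The results concern the steady states of the linearized model with fixed droop control. We have not determined the sharp constant in \eqref{eq:law}, the best gap for a given list of unequal sizes, or the benefit of measuring line flows.

\section*{Appendix}

For $x,x'\in[0,1]^n$, put $\omega=\omega^*(P,x)$ and $\omega'=\omega^*(P,x')$. Since $\D(\omega-\omega')=-d^T(x-x')$, every $a\in\mathbb R$ satisfies
\begin{equation}\label{eq:id}
J(P,x)-J(P,x')=\frac\D2\big[(\omega-a)^2-(\omega'-a)^2\big]+\sum_kd_k(\gamma_k-a)(x_k-x_k').
\end{equation}

\emph{Proof of Lemma \ref{lem:relax}:}
Use \eqref{eq:id} with $x=\sigma$, $x'=x(P)$ and $a=\lambda(P)$. We have $x_k(P)=1$ if $\gamma_k<\lambda(P)$ and $x_k(P)=0$ if $\gamma_k>\lambda(P)$. Every term of the sum is therefore nonnegative, which proves the first inequality. At most one component of $x(P)$ is fractional, and it has $\gamma_k=\lambda(P)$. Rounding it to the nearest integer makes the sum zero and changes the frequency by at most $\bar d/(2\D)$. This proves the second inequality. \done

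The next two lemmas are used for both lower bounds. Given an $\epsilon$-optimal scheme, fix for each $P\in I$ one error-free solution with imbalance $P$ that settles. Denote its final load state by $\sigma[P]$ and its final frequency by $\omega[P]$.

\begin{lemma}\label{lem:mix}
Let $P,P'\in I$ satisfy $|\omega[P]-\omega[P']|\le2\delta$, and let $\bar\omega=(\omega[P]+\omega[P'])/2$. Let $\hat\sigma$ agree with $\sigma[P]$ in some areas and with $\sigma[P']$ in the others. Then some solution with imbalance $\D\bar\omega+d^T\hat\sigma$ settles at $\hat\sigma$, with final frequency $\bar\omega$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:mix}:}
For each area, take the entire pair of signals $(y_a,\sigma_a)$ from the solution with which $\hat\sigma$ is to agree. These pairs lie in the sets $\mathcal B_a$. Drive \eqref{eq:sys} with the combined switching signal, from any initial state and with any $p^L$ of the stated imbalance. By \eqref{eq:wstar}, the resulting frequencies $\hat\omega_j(t)$ tend to $\bar\omega$.

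Define $e_j=y_j-\hat\omega_j$. Both terms are frequencies of trajectories of \eqref{eq:sys} with finitely many switches. Hence $e_j$ is continuous, it is smooth for large $t$, and $\dot e_j\to0$. Its limit is $\pm(\omega[P]-\omega[P'])/2\in[-\delta,\delta]$. The error is admissible, so we have a solution. \done

\begin{lemma}\label{lem:pack}
Let all loads have size $\bar d$, and let $Y_0,\dots,Y_m\subseteq I$ be closed or half-open intervals of length $\bar d$. Suppose that $|\omega[P]-\omega[P']|>2\delta$ whenever $P\in Y_i$, $P'\in Y_l$ and $i\ne l$. If all these frequencies lie in an interval of length $R$, then $mr\le R$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:pack}:}
Put $u=\bar d/\D$ and $\Omega_i=\{\omega[P]:P\in Y_i\}$. By \eqref{eq:wstar}, $\omega[P]\equiv P/\D$ modulo $u$. Hence each $\Omega_i$ meets every residue class modulo $u$. If $\delta=0$, the sets $\Omega_i$ are disjoint and each contains a multiple of $u=r$, which gives the claim.

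Let $\delta>0$. The closure of $\Omega_i$ is compact and meets every residue class, so its Lebesgue measure is at least $u$. The open $\delta$-neighborhood of $\Omega_i$ contains this closure, together with an interval of length $\delta$ beyond each of its extreme points. Its measure is therefore at least $u+2\delta=r$. The $m+1$ neighborhoods are disjoint and lie in an interval of length $R+2\delta$. Thus $(m+1)r\le R+2\delta\le R+r$. \done

In the proofs of Theorems \ref{thm:lower} and \ref{thm:inst} we measure frequency in units of $r$, power in units of $\D r$ and cost in units of $\D r^2$. Then
\begin{equation}\label{eq:units}
\D=r=1,\qquad \bar d+2\delta=1,\qquad U=\nu .
\end{equation}

\emph{Proof of Theorem \ref{thm:lower}:}
Let $z=\nu^{1/3}$. The claim is trivial for $z\le6$, so assume $z>6$. Put $L=2z^3/3$ and $s=3/(2z^2)$.

\textbf{Part (a): the costs.} Group the areas into two sides with at least $n/3$ loads each. If some area has at least $n/3$ loads, it forms one side. Otherwise, add areas to the first side until it has at least $n/3$ loads.

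Give the $i$-th load of each side the unit cost $s(i-\frac12)\bar d$. A side that switches on a capacity $q$ then pays at least $sq^2/2$, with equality if it uses its cheapest loads. Consider the quadratic function
\[
\tfrac12\omega^2+\tfrac s2(q_1^2+q_2^2)\qquad\text{on the plane}\quad\omega+q_1+q_2=P .
\]
It has its minimum $\Psi(P)$ at $q_1=q_2=q_0:=P/(s+2)$ and $\omega=sq_0$. On this plane it exceeds $\Psi(P)$ by
\[
\tfrac12(\omega-sq_0)^2+\tfrac s2\big[(q_1-q_0)^2+(q_2-q_0)^2\big].
\]
For $P\in[0,L]$ we have $0\le q_0\le\nu/3\le n\bar d/3$. Each side can therefore match $q_0$ to within $\bar d/2$, and
\[
J^*(P)\le\Psi(P)+\bar d^{\,2}/2+s\bar d^{\,2}/4\le\Psi(P)+1 .
\]
Consider an $\epsilon$-optimal scheme and put $\bar\epsilon=\epsilon+1$. If a solution with $P\in[0,L]$ settles, with final frequency $\omega$ and side totals $q_1,q_2$, it follows that
\begin{equation}\label{eq:near}
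\Big|\omega-\frac{sP}{s+2}\Big|\le\sqrt{2\bar\epsilon},\qquad |q_1-q_2|\le\beta:=2\sqrt{\bar\epsilon/s}.
\end{equation}

\textbf{Part (b): distant imbalances need distant frequencies.} Let $P,P'\in[0,L]$ with $P'-P>2\beta+2\delta$, and suppose that $|\omega[P]-\omega[P']|\le2\delta$. Let $(q_1,q_2)$ and $(q_1',q_2')$ be the side totals of $\sigma[P]$ and $\sigma[P']$. By Lemma \ref{lem:mix}, there are solutions that settle with side totals $(q_1',q_2)$ and $(q_1,q_2')$. Their imbalances are
\[
\frac{P+P'}2\pm\frac{(q_1'-q_2')-(q_1-q_2)}2 .
\]
By \eqref{eq:near} these are within $\beta$ of $(P+P')/2$, so they lie in $[P,P']$. Hence \eqref{eq:near} applies to the two new solutions as well, and
\[
P'-P=(\omega[P']-\omega[P])+(q_1'-q_2)+(q_2'-q_1)\le2\delta+2\beta .
\]
This contradiction shows that $|\omega[P]-\omega[P']|>2\delta$.

\textbf{Part (c): counting.} Let $m=\lfloor(L-1)/(2\beta+1)\rfloor$ and $Y_i=i(2\beta+1)+[0,\bar d)$ for $0\le i\le m$. These intervals lie in $[0,L]$. Points of different intervals are more than $2\beta+1-\bar d=2\beta+2\delta$ apart. Part (b), \eqref{eq:near} and Lemma \ref{lem:pack} give
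\[
m\le sL/2+2\sqrt{2\bar\epsilon}=z/2+2\sqrt{2\bar\epsilon}.
\]
Since $L-1<(m+1)(2\beta+1)$, we obtain
\[
\tfrac23z^3<1+\big(4z\sqrt{2\bar\epsilon/3}+1\big)\big(z/2+2\sqrt{2\bar\epsilon}+1\big).
\]
If $\bar\epsilon\le z^2/36$, the right side is at most $1+(0.545z^2+1)(0.972z+1)$. The ratio of this expression to $z^3$ decreases in $z$, and at $z=6$ it is below $142/216<2/3$. This is a contradiction, so $\epsilon+1>z^2/36$. \done

\emph{Proof of Theorem \ref{thm:stab}:}

\textbf{Part (a).} The solution is constructed from one threshold crossing to the next. On a bounded time interval $\omega$ is Lipschitz, because $\sigma$ is bounded, and $e$ is uniformly continuous. Between two switches of a load, its reading changes by at least $h$. The switching times therefore cannot accumulate, and the solution exists on $[0,\infty)$.

Let $v=\dot\omega$, let $\mathcal L$ be the Laplacian with weights $B_{ij}$, and let $M$ and $A$ be the diagonal matrices of inertias and damping coefficients. Between switches,
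\begin{equation}\label{eq:v}
M\dot v=-Av+\dot p^M-\mathcal L\omega .
\end{equation}
With $b_j$ as in \eqref{eq:err}, define
\[
V=\frac12v^TMv+\mu\,\omega^TMv+\frac\mu2\omega^TA\omega+\frac12\omega^T\mathcal L\omega
+\sum_j\frac{\tau_j(\dot p_j^M)^2+\mu(p_j^M)^2}{2\alpha_j}
+\mu\sum_{k\text{ active}}d_k(\theta_k-b_{j(k)})\sigma_k .
\]
The first three terms equal $\frac12(v+\mu\omega)^TM(v+\mu\omega)+\frac\mu2\omega^T(A-\mu M)\omega\ge0$, so $V$ is bounded below. Equation \eqref{eq:gov} and its derivative give
\[
v_j\dot p^M_j=-\frac{d}{dt}\frac{\tau_j(\dot p^M_j)^2}{2\alpha_j}-\frac{(\dot p^M_j)^2}{\alpha_j},\qquad
\omega_j\dot p^M_j=-\frac{d}{dt}\frac{(p^M_j)^2}{2\alpha_j}-\frac{\tau_j(\dot p^M_j)^2}{\alpha_j}.
\]
Together with \eqref{eq:v}, these show that between switches
\[
\dot V=-v^T(A-\mu M)v-\mu\,\omega^T\mathcal L\omega-\sum_j\frac{1+\mu\tau_j}{\alpha_j}(\dot p_j^M)^2\le0 .
\]

At a time $t>0$, at most one load switches at each bus. Indeed, the centers at a bus are distinct, and its reading cannot reach a level both from below and from above. The jumps of $V$ due to different buses add, so we consider one switch.

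Let load $k$ at bus $j$ switch at a time when $e$ is already differentiable. Put $\chi=1$ if it switches on and $\chi=-1$ if it switches off. The quantities $\omega$, $p^M$ and $\dot p^M$ are continuous, and
\[
v_j^+=v_j^--\chi d_k/M_j,\qquad \omega_j+e_j=\theta_k+\chi h/2,\qquad \chi(v_j^-+\dot e_j)\ge0 .
\]
The last inequality expresses the direction from which the threshold is reached. Hence
\begin{align*}
V^+-V^-&=-\chi d_kv_j^-+\frac{d_k^2}{2M_j}-\mu\chi d_k(\omega_j-\theta_k+b_j)\\
&\le-\frac{d_k}{2}\Big(\mu h-\frac{d_k}{M_j}\Big)+d_k\big(|\dot e_j|+\mu|e_j-b_j|\big).
\end{align*}
By \eqref{eq:err} and the condition on $h$, every sufficiently late switch lowers $V$ by at least a fixed positive amount. There are therefore finitely many switches, and convergence follows.

\textbf{Part (b).} Existence is immediate. There are constants $C,c>0$, depending only on the network, such that the frequency response at any bus to a unit load step at any bus is within $C\exp(-ct)$ of its limit $-1/\D$. Choose $T_0$ so that
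\[
\zeta:=\frac{C\bar d}{\exp(cT_0)-1}<\frac12\Big(h-\frac{\bar d}{\D}\Big).
\]
At most one load switches at each multiple of $T$. By superposition, at these times every bus satisfies $|\omega_j-\omega^*(P,\sigma^-)|\le\zeta+o(1)$. Define
\[
\tilde J(\sigma)=\frac\D2\,\omega^*(P,\sigma)^2+\sum_{k\text{ active}}d_k(\theta_k-b_{j(k)})\sigma_k .
\]
At a switch of load $k$ at bus $j$, with $\chi$ as in part (a), we have $\chi(\omega_j+e_j-\theta_k)\ge h/2$. Therefore
\[
\tilde J(\sigma^+)-\tilde J(\sigma^-)=-\chi d_k\big(\omega^*(P,\sigma^-)-\theta_k+b_j\big)+\frac{d_k^2}{2\D}
\le d_k\Big(-\frac h2+\zeta+\frac{\bar d}{2\D}+o(1)\Big).
\]
This is negative for all sufficiently late switches. Since $\tilde J$ takes finitely many values, the switching stops. \done

\emph{Proof of Proposition \ref{prop:gap}:}
Let the solution settle at $\sigma$, with final frequency $\omega$. Each active load applies \eqref{eq:hyst} at arbitrarily late times without switching. Passing to the limit, we find that a load that is off has $\theta_k\ge\omega-\rho/2$, and a load that is on has $\theta_k\le\omega+\rho/2$. Thus an active load outside $F=F(\omega)$ is on if $\theta_k<\omega$ and off if $\theta_k>\omega$.

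We choose $a$ with $|a-\omega|\le w+\rho/2$ such that the active loads outside $F$ have $\gamma_k\le a$ when on and $\gamma_k\ge a$ when off.

If $F$ is nonempty, let $a\in[\min_F\gamma_k,\max_F\gamma_k]$ minimize $\sum_Fd_k|\gamma_k-a|$. Every $k\in F$ has $|\gamma_k-\omega|\le w+\rho/2$, which gives the first property. The second holds because $\theta_k$ and $\gamma_k$ are both nondecreasing.

If $F$ is empty, the active loads that are on precede those that are off. The former have $\gamma_k\le\omega+w$ and the latter have $\gamma_k\ge\omega-w$. We take for $a$ the point nearest to $\omega$ that separates the two sets of costs.

Now apply \eqref{eq:id} with $x=\sigma$ and $x'=x(P)$. An inactive load contributes nothing, since $\sigma_k=x_k(P)$ for $P\in I$. An active load outside $F$ contributes at most zero, and the loads in $F$ contribute at most $S$ in total. Hence $J(P,\sigma)-\Phi(P)\le\frac\D2(w+\rho/2)^2+S$. Finally, $J^*\ge\Phi$ by Lemma \ref{lem:relax}. \done

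\emph{Proof of Theorem \ref{thm:upper}:}
Every solution settles by Theorem \ref{thm:stab}, and Proposition \ref{prop:gap} applies with $w=W/2$. To bound $S$, let $k\le l$ be the first and last loads of a nonempty set $F(\omega)$. Then
\[
(\gamma_l-\gamma_k)+W(\pi_l-\pi_k)\le\rho,\qquad\text{so}\qquad(\gamma_l-\gamma_k)(\pi_l-\pi_k)\le\frac{\rho^2}{4W}.
\]
The capacity of $F(\omega)$ is at most $Q_{\rm act}(\pi_l-\pi_k)+\bar d$. With $a=(\gamma_k+\gamma_l)/2$ and $\bar d\le\D\rho$, we get
\[
\sum_{i\in F(\omega)}d_i|\gamma_i-a|\le\frac{Q_{\rm act}\rho^2}{8W}+\frac{\rho\bar d}{2}\le\frac{\D W^2}{4}+\frac{\D\rho^2}{2}.
\]
The gap is therefore at most $\frac\D8(3W^2+2W\rho+5\rho^2)\le\frac{3\D}8(W+\frac43\rho)^2$. Since $Q_{\rm act}\le U+2\D\rho$, we have $W\le\rho\,(U/(2\D\rho))^{1/3}+\rho$, and \eqref{eq:upper} follows. \done

\emph{Proof of Theorem \ref{thm:inst}:}
We use the units \eqref{eq:units}. The function $\lambda$ is nondecreasing and $1$-Lipschitz, so \eqref{eq:kappa} gives
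\begin{equation}\label{eq:kb}
\tfrac14\big(\lambda(P')-\lambda(P)\big)^2\le\kappa(P,P')\le\tfrac14(P'-P)^2 .
\end{equation}

\textbf{Part (a): lower bound.} Consider an $\epsilon$-optimal scheme and put $\bar\epsilon=\epsilon+1/8$. By Lemma \ref{lem:relax}, every solution with $P\in I$ that settles has a cost of at most $\Phi(P)+\bar\epsilon$, and
\begin{equation}\label{eq:wl}
|\omega[P]-\lambda(P)|\le\sqrt{2\bar\epsilon}.
\end{equation}
Let $P\le P'$ in $I$ satisfy $|\omega[P]-\omega[P']|\le2\delta$. We first show that
\begin{equation}\label{eq:flat}
\kappa(P,P')\le2\bar\epsilon+\tfrac14 .
\end{equation}
If $P'-P\le1$, this follows from \eqref{eq:kb}. Otherwise, pass from $\sigma[P]$ to $\sigma[P']$ one load at a time. Some state $\hat\sigma$ on the way has a total within $\bar d/2$ of the mean of the two totals. Let $\check\sigma=\sigma[P]+\sigma[P']-\hat\sigma$.

Each area has at most one load, so Lemma \ref{lem:mix} applies to both $\hat\sigma$ and $\check\sigma$. Their imbalances are $\bar P+\xi$ and $\bar P-\xi$, where $\bar P=(P+P')/2$ and $|\xi|\le\bar d/2$. Both lie in $[P,P']$. The two costs add up to
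\[
J(P,\sigma[P])+J(P',\sigma[P'])-\tfrac14(\omega[P]-\omega[P'])^2\ge\Phi(P)+\Phi(P')-\delta^2 .
\]
Their sum is also at most $\Phi(\bar P+\xi)+\Phi(\bar P-\xi)+2\bar\epsilon\le2\Phi(\bar P)+\xi^2+2\bar\epsilon$, by \eqref{eq:kb}. As $\delta^2+\xi^2\le1/4$, this proves \eqref{eq:flat}.

By \eqref{eq:wl}, $\lambda(P')-\lambda(P)\le2\sqrt{2\bar\epsilon}+1$. Extending $[P,P']$ by one unit at each end adds at most $\lambda(P')-\lambda(P)+1$ to the minimal integral in \eqref{eq:kappa}. Consequently
\begin{equation}\label{eq:flat2}
\kappa(P-1,P'+1)\le2\bar\epsilon+2\sqrt{2\bar\epsilon}+\tfrac94\le\big(\sqrt{2\bar\epsilon}+\tfrac32\big)^2 .
\end{equation}

Suppose now that \eqref{eq:K} holds with some $g>\sqrt{2\bar\epsilon}+3/2$. By \eqref{eq:kb}, $I$ has length greater than one. Each $P_i$ thus lies in a closed interval $Y_i\subseteq I$ of length $\bar d$. If points of $Y_i$ and $Y_l$, $i\ne l$, had frequencies within $2\delta$ of each other, the extended interval in \eqref{eq:flat2} would contain both $P_i$ and $P_l$. This would contradict the first condition in \eqref{eq:K}. Lemma \ref{lem:pack} therefore applies, and with \eqref{eq:wl} it gives
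\[
m\le\lambda(P_m)-\lambda(P_0)+2+2\sqrt{2\bar\epsilon}.
\]
This contradicts the second condition in \eqref{eq:K}. Hence $K\le\sqrt{2\bar\epsilon}+3/2\le\sqrt{2\epsilon}+2$, which is the lower bound.

\textbf{Part (b): upper bound.} We may assume that some load is active. Fix $g>K$, and let $Z=I\cap[\min I_1,\max I_n]$. Starting from the left, cut $Z$ into pieces $[P_i,P_{i+1}]$, $0\le i\le m$, with $\kappa=g^2$ on all pieces but the last and $\kappa\le g^2$ on the last. This is possible because $\kappa$ is continuous, and it ends after finitely many cuts by \eqref{eq:kb}.

Write $\lambda_i=\lambda(P_i)$. By \eqref{eq:kb}, $\lambda_{i+1}-\lambda_i\le2g$. Since $g>K$,
\[
(i-l)-(\lambda_i-\lambda_l)<2g\qquad\text{for }0\le l\le i\le m .
\]
There are finitely many such pairs. We can therefore choose $1<\rho<\rho'\le2$ so that the numbers
\[
\vartheta_i=\max_{0\le l\le i}\{\lambda_l+(i-l)\rho'\}
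\]
satisfy $\lambda_i\le\vartheta_i\le\lambda_i+2g$. They also satisfy $\vartheta_{i+1}\ge\vartheta_i+\rho'$.

Assign each active load $k$ to the first piece $i$ that contains the left endpoint of $I_k\cap Z$, and set $\theta_k=\vartheta_i$. Use the slotted mode with $h=\rho-2\delta>\bar d$ and $T\ge T_0$. Every solution settles by Theorem \ref{thm:stab}(b).

The centers are nondecreasing in $k$. A load assigned to piece $i$ has $\gamma_k\in[\lambda_i,\lambda_{i+1}]$, so $|\theta_k-\gamma_k|\le2g$. Since $\rho'>\rho$, each set $F(\omega)$ contains loads of only one piece $i$. Let $a\in[\lambda_i,\lambda_{i+1}]$ attain the minimum in \eqref{eq:kappa} on that piece. The loads with $I_k\subseteq[P_i,P_{i+1}]$ contribute at most $g^2$ to $\sum_{F(\omega)}d_k|\gamma_k-a|$. At most one further load extends beyond each end of the piece, with cost $\lambda_i$ or $\lambda_{i+1}$ respectively. Together these contribute at most $\bar d(\lambda_{i+1}-\lambda_i)\le2g$.

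Proposition \ref{prop:gap} now bounds the gap by
\[
\tfrac12(2g+1)^2+g^2+2g=3g^2+4g+\tfrac12 .
\]
This is less than $3(K+1)^2$ when $g$ is close enough to $K$. \done

\end{document}
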